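\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Midpoint Proof of Entropic Gromov--Wasserstein\\
Alignment Stability Under the Graphon Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic Gromov--Wasserstein couplings align networks whose nodes have no
known correspondence. In practice the coupling is computed from estimated
edge probabilities, and a theorem of Wang, Cheng, Mukherjee and Cheng bounds
its distance from the oracle coupling once the estimation error is below a
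cutoff. We prove this bound by comparing both couplings with their midpoint
and adding the two inequalities. The proof uses no gradient, Hessian or
perturbation lemma, and gives the constant $4C_1/(C_1-2)$ for the whole range
$C_1>2$. The value of the cutoff needs a correction: a block model shows that
the formula in the original proof is false for global minimizers. Our cutoff
is positive whenever any valid cutoff exists. We also recover the original
formula under the convexity that the original proof uses, and for a local
minimizer without it.
\end{abstract}

\section{Introduction}

A small network carries little information about its own edge probabilities,
so it is natural to borrow from a larger network of a similar kind. To do so,
one must first decide which nodes of the two networks play the same role.

\textbf{Alignment for graphon estimation.}
The \textsc{GTrans} method of Wang, Cheng, Mukherjee and Cheng \cite{wang}
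estimates both probability matrices by neighborhood smoothing \cite{zlz} and
aligns the estimates by a Gromov--Wasserstein coupling \cite{memoli}, or by
its entropic version (EGW) \cite{peyre,solomon}. The main theorem of
\cite[Section 4]{wang} says that the EGW coupling is stable. If the penalty
is large compared with the entries of the oracle coupling, and the estimation
error is below a cutoff, then the error in the coupling is at most a constant
times the relative error in the Kronecker product of the two matrices.

\textbf{The existing proof.}
The only earlier proof we know is \cite[Appendix B]{wang}. It bounds the
Hessian on a ball of suitably chosen radius, bounds the gradient of the
perturbation, places the perturbed minimizer in the ball by a localization
lemma, and applies a perturbation lemma from \cite[Proposition 4.32]{bs}. The
localization step has a gap. The combined lemma is stated for a convex oracle
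objective, and its proof uses convexity of the perturbed objective. Neither
follows from the hypothesis of the theorem.

\textbf{A midpoint argument.}
We evaluate the objective at three points: the two couplings and their
average. Optimality bounds the second difference from above, and a scalar
entropy inequality bounds it from below. The two bounds give the theorem.

This paper makes three contributions.
(1) We give a short proof of the stability theorem, with the same condition
on the penalty, the same conclusion, and no convexity assumption
(Theorem~\ref{thm:main}). Its cutoff is half an optimality gap, and differs
from the formula in the proof of \cite{wang}.
(2) The same two inequalities give a closed-form cutoff, larger than that
formula, for a local minimizer, and for global minimizers when either
objective is convex (Theorem~\ref{thm:closed}).
(3) We show that the change of cutoff is unavoidable. For global minimizers
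in general, the statement with the original formula is false
(Theorem~\ref{thm:jump}). The proof of (1) does not use (2) or (3).

\section{Preliminary}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|_F$ for the Frobenius inner
product and norm, and $\|\cdot\|_{\op}$ for the operator norm. The norms
$\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $0\log0=0$.

\subsection{Probability Matrices}

A graphon model produces symmetric matrices
$\bP_s\in[0,1]^{n_s\times n_s}$ and $\bP_t\in[0,1]^{n_t\times n_t}$ of edge
probabilities for a source and a target network. Their estimates $\hat\bP_s$
and $\hat\bP_t$ are also symmetric with entries in $[0,1]$. We use no other
property of these four matrices.

\subsection{Entropic Gromov--Wasserstein Distance}

Let $\Pi$ be the compact convex set of nonnegative $n_s\times n_t$ matrices
with row sums $1/n_s$ and column sums $1/n_t$, and let $u\in\Pi$ be the
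constant matrix. Every $\pi\in\Pi$ has $\|\pi\|_F\le\|\pi\|_1=1$. Given
symmetric matrices $C,D$ and a penalty $\eps>0$, the EGW problem is
\begin{equation}\label{eq:egw}
\min_{\pi\in\Pi}\ \frac12\sum_{i,j,k,l}(C_{ik}-D_{jl})^2\pi_{ij}\pi_{kl}
+\eps\,\KL(\pi\mid u).
\end{equation}
The factor $\frac12$ is the normalization of \cite[Appendix B]{wang}; see
Remark~\ref{rem:half}. Since the marginals are fixed, expanding the square
shows that the objective is a constant plus
\[
\eps H(\pi)-\ip{\pi}{(C\otimes D)\pi},\qquad
H(\pi)=\sum_{i,j}\pi_{ij}\log\pi_{ij}.
\]
Here $C\otimes D$ acts as the symmetric operator $\pi\mapsto C\pi D$.

\section{Stability of the Alignment Matrix}

\subsection{Problem Setup}

Put
\begin{gather*}
K=\bP_s\otimes\bP_t,\qquad E=\hat\bP_s\otimes\hat\bP_t-K,\qquad
L=\|K\|_{\op}>0,\\
\Delta=\|\bP_s-\hat\bP_s\|_\infty+\|\bP_t-\hat\bP_t\|_\infty .
\end{gather*}
The oracle and estimated objectives are
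\[
f(\pi)=\eps H(\pi)-\ip{\pi}{K\pi},\qquad g(\pi)=f(\pi)-\ip{\pi}{E\pi}.
\]
Throughout, $\pi^*$ and $\hat\pi$ are global minimizers over $\Pi$ of $f$ and
$g$, respectively.

\subsection{Proposed Argument}

\textbf{Overview.}
The entropy outweighs the quadratic term between couplings whose entries are
small. The relevant level, already identified in \cite{wang}, is
$M=\eps/(2L)$. Define
\[
B=\{\pi\in\Pi:\|\pi\|_\infty\le M\},\qquad
\gamma=\min\{f(\pi)-f(\pi^*):\pi\in\Pi,\ \|\pi\|_\infty\ge M\},
\]
with $\min\emptyset=\infty$. The gap $\gamma$ depends only on
$(\bP_s,\bP_t,\eps)$. An error below $\gamma/2$ keeps $\hat\pi$ in $B$. We
then add $f(\pi^*)\le f(m)$ and $g(\hat\pi)\le g(m)$, where $m$ is the
midpoint of $\pi^*$ and $\hat\pi$.

\textbf{Origin of the ingredients.}
The reduction to $f$ and $g$, and the uniform bound on $f-g$, come from
\cite{wang}. Testing at a midpoint is the classical device of uniform
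convexity \cite{clarkson}. The entropy inequality is Tops{\o}e's comparison
of the Jensen--Shannon divergence with triangular discrimination
\cite{topsoe}. Localizing by a gap is the usual argument for a well-separated
optimum \cite[Theorem 5.7]{vdv}. We prove what we need of each.

\section{Theoretical Properties}

For entropic transport with a linear cost, which is a convex problem, Keriven
\cite{keriven} proved stability of the plan under changes of the cost matrix.
For EGW, the variational formula of \cite{zgms} leads to convexity and
uniqueness for large penalties, in Euclidean spaces \cite{rgk} and, through
an analogous formula, in finite spaces \cite{rmpg}. Li and Chen \cite{lc}
prove H\"older stability of the coupling under changes of the marginals. They
also weigh the convexity gap of the penalty against the quadratic term along
a segment, but they assume a curvature domination condition over all
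couplings. The theorem of \cite{wang} constrains only the entries of $\pi^*$.
We prove it in the following form.

\begin{theorem}\label{thm:main}
Suppose that, for some $C_1>2$,
\begin{equation}\label{eq:hyp}
\|\pi^*\|_\infty\le\frac{\eps}{C_1\|\bP_s\otimes\bP_t\|_{\op}}.
\end{equation}
If $\Delta<\gamma/2$, then every global minimizer $\hat\pi$ of $g$ satisfies
\begin{equation}\label{eq:bound}
\|\hat\pi-\pi^*\|_F\le\frac{4C_1}{C_1-2}\cdot
\frac{\|\bP_s\otimes\bP_t-\hat\bP_s\otimes\hat\bP_t\|_{\op}}
{\|\bP_s\otimes\bP_t\|_{\op}}.
\end{equation}
The cutoff $\gamma/2$ is positive whenever $\pi^*$ is the only minimizer of
$f$.
\end{theorem}

Uniqueness is implicit in \cite{wang}, where $\pi^*$ is called the solution.
It is also necessary: a second minimizer of $f$ would violate
\eqref{eq:bound}, with any constant, at $\Delta=0$. So
Theorem~\ref{thm:main} covers every instance of \eqref{eq:hyp} for which a
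valid cutoff exists.

We turn to the particular cutoff in \cite[Appendix B]{wang}. It is
\begin{equation}\label{eq:old}
\delta_{\rm W}=\frac{\eps^2}{2c^2L}
\left\{\Big(\frac1{C_1}+\frac1c\Big)^{-1}-2\right\},
\qquad\text{for a fixed $c>0$ with }\frac1{C_1}+\frac1c<\frac12 .
\end{equation}

\begin{theorem}\label{thm:closed}
Assume \eqref{eq:hyp}, and let
$\delta_0=(\frac12-\frac1{C_1})^2\eps^2/(4L)$. Then $\delta_0>\delta_{\rm W}$
for every admissible $c$, and the following hold when $\Delta<\delta_0$.
\begin{enumerate}
\item[(a)] Every minimizer of $g$ over $B$ is a local minimizer of $g$ over
$\Pi$, and satisfies \eqref{eq:bound} in place of $\hat\pi$.
\item[(b)] If $f$ or $g$ is convex on $\Pi$, every global minimizer of $g$
satisfies \eqref{eq:bound}.
\end{enumerate}
\end{theorem}

Without convexity, a distant coupling can overtake the local minimizer in
part (a).

\begin{theorem}\label{thm:jump}
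For every $C_1>2$ there are $n_s>n_t$ and $\eps>0$ with the following
property. For each $r\in(0,\frac12)$ there are probability matrices
$\bP_s,\bP_t,\hat\bP_s,\hat\bP_t$ such that $L=2$, the unique oracle
minimizer is $\pi^*=u$, condition \eqref{eq:hyp} holds, and every global
minimizer $\hat\pi$ of $g$ satisfies
\[
\|\hat\pi-\pi^*\|_F\ge\frac\eps2\Big(\frac12-\frac1{C_1}\Big),
\qquad\text{although}\qquad
\Delta\le2r,\quad \frac{\|E\|_{\op}}{L}=2r .
\]
\end{theorem}

Letting $r\to0$ rules out every positive cutoff that depends only on
$(C_1,\eps,L,n_s,n_t,\pi^*)$, including \eqref{eq:old}, whatever constant is
put in \eqref{eq:bound}. The example is modeled on the first-order transition
of the Curie--Weiss--Potts model \cite{ew}.

\begin{remark}\label{rem:half}
The main text of \cite{wang} writes EGW without the factor $\frac12$ that its
proof uses. Removing the factor amounts to replacing $\eps$ by $\eps/2$ in
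\eqref{eq:egw}, so the range $C_1>2$ becomes $C_1>4$. Neither range can be
enlarged; see Appendix~\ref{app:sharp}.
\end{remark}

\section{Conclusion and Future Work}

The stability bound for EGW alignment follows from one second difference of
the objective. For global minimizers, the cutoff must also reflect how well
distant couplings compete with the oracle, which is what $\gamma$ measures. A
limitation is that $\gamma$ is defined by a nonconvex minimization. Lower
bounds on it for particular graphon families would be useful.

\appendix

\section{Notation Table}

\begin{center}
\begin{tabular}{ll}
\toprule
\textbf{Notation} & \textbf{Description}\\
\midrule
$K$, $L$ & $\bP_s\otimes\bP_t$ and its operator norm\\
$E$, $\Delta$ & Error in $K$; sum of the entrywise errors in $\bP_s$ and
$\bP_t$\\
$M$, $B$ & The level $\eps/(2L)$; the couplings with entries at most $M$\\
$d$ & $\frac12-\frac1{C_1}$, so that \eqref{eq:hyp} reads
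$\|\pi^*\|_\infty\le(1-2d)M$\\
$\phi(x)$ & $(1+x)\log(1+x)+(1-x)\log(1-x)$, for $|x|\le1$\\
$I_n$, $J_n$ & The $n\times n$ identity and all-ones matrices\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
If $\pi^*$ is the only minimizer of $f$, then $\gamma>0$ by compactness,
because $\|\pi^*\|_\infty<M$.

Since $|\hat a\hat b-ab|\le|\hat a-a|+|\hat b-b|$ for numbers in $[0,1]$, we
have $\|E\|_\infty\le\Delta$, and so $|f-g|\le\Delta$ on $\Pi$. Hence
$f(\hat\pi)-f(\pi^*)\le2\Delta<\gamma$, which gives $\hat\pi\in B$.

Write $q=\hat\pi$, $m=(q+\pi^*)/2$ and $h=(q-\pi^*)/2$, so that
$|h_{ij}|\le m_{ij}\le(1-d)M$. Let $S=\sum h_{ij}^2/m_{ij}$, where sums omit
the entries with $m_{ij}=0$. Then $2L\|h\|_F^2\le(1-d)\eps S$. Using
$\phi(x)=\sum_{k\ge1}\frac{x^{2k}}{k(2k-1)}\ge x^2$, we obtain
\begin{equation}\label{eq:lower}
\begin{aligned}
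f(q)+f(\pi^*)-2f(m)
&=\eps\sum m_{ij}\,\phi(h_{ij}/m_{ij})-2\ip{h}{Kh}\\
&\ge\eps S-2L\|h\|_F^2\ \ge\ d\eps S\ \ge\ 2dL\|h\|_F^2 .
\end{aligned}
\end{equation}
Adding $f(\pi^*)\le f(m)$ and $g(q)\le g(m)$ gives
\begin{equation}\label{eq:upper}
f(q)+f(\pi^*)-2f(m)\le\ip{q}{Eq}-\ip{m}{Em}=\ip{h}{E(q+m)}
\le2\|E\|_{\op}\|h\|_F .
\end{equation}
Therefore $\|q-\pi^*\|_F=2\|h\|_F\le(2/d)\|E\|_{\op}/L$, which is
\eqref{eq:bound}.
\end{proof}

\section{Proof of Theorem \ref{thm:closed}}

\begin{proof}
With $b=1/c\in(0,d)$, formula \eqref{eq:old} becomes
\[
\delta_{\rm W}=\frac{\eps^2}{L}\cdot\frac{b}{b+1/C_1}\cdot b(d-b)
<\frac{\eps^2d^2}{4L}=\delta_0 .
\]

For any $q\in\Pi$, define $m,h,S$ as in Appendix~\ref{app:main}. Inequality
\eqref{eq:lower} needs only $q\in B$, and \eqref{eq:upper} needs only
$g(q)\le g(m)$. The latter condition also gives
$f(q)-f(m)\le\ip{h}{E(q+m)}$, and hence
\begin{equation}\label{eq:slope}
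f(q)-f(m)\le2\Delta\|h\|_1 .
\end{equation}
We claim that every $q\in B$ satisfying \eqref{eq:slope} has
$\|q\|_\infty<M$. By Cauchy--Schwarz, $\|h\|_1^2\le S$. So \eqref{eq:lower},
\eqref{eq:slope} and $f(\pi^*)\le f(m)$ give
$d\eps\|h\|_1^2\le2\Delta\|h\|_1$. It follows that
\[
\|q-\pi^*\|_\infty\le2\|h\|_1\le\frac{4\Delta}{d\eps}<\frac{d\eps}{L}=2dM,
\]
and the claim follows from $\|\pi^*\|_\infty\le(1-2d)M$.

(a) Let $q$ minimize $g$ over the compact convex set $B$. Since $m\in B$, we
have $g(q)\le g(m)$, so \eqref{eq:lower} and \eqref{eq:upper} give
\eqref{eq:bound}. By the claim, $B$ is a neighborhood of $q$ in $\Pi$.

(b) By (a), it suffices to show that $\hat\pi\in B$. Suppose not. Let
$\pi_\lambda=\pi^*+\lambda(\hat\pi-\pi^*)$, and choose $\lambda\in(0,1)$ such
that $q=\pi_\lambda$ has $\|q\|_\infty=M$. Then $m=\pi_{\lambda/2}$. Secant
slopes of a convex function $F$ are nondecreasing, so
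\[
F(q)-F(m)\le\lambda\{F(\hat\pi)-F(\pi_{1/2})\}.
\]
If $F=g$, the right side is at most $0$. If $F=f$, then \eqref{eq:slope}
applied to $\hat\pi$ bounds it by
$2\lambda\Delta\|\hat\pi-\pi_{1/2}\|_1=2\Delta\|q-m\|_1$. In both cases $q$
satisfies \eqref{eq:slope}, which contradicts the claim.
\end{proof}

\section{Proof of Theorem \ref{thm:jump}}

\begin{proof}
Choose $n\ge2$ with $n-1\ge2C_1\log n$. Let $n_s=2n$, $n_t=n$ and
\[
\bP_s=\hat\bP_s=I_n\otimes J_2,\qquad
T_\theta=\theta I_n+(1-\theta)J_n/n\quad(0\le\theta\le1).
\]
Then $\|\bP_s\otimes T_\theta\|_{\op}=2$. Let $f_\theta$ be the objective for
the pair $(\bP_s,T_\theta)$. For $\pi\in\Pi$, the matrix $v=\pi-u$ has zero
row and column sums. Since $\bP_suT_\theta=2u$ and $vT_\theta=\theta v$,
\[
f_\theta(\pi)-f_\theta(u)=\eps R(\pi)-\theta Q(\pi),\qquad
R(\pi)=\KL(\pi\mid u),\quad Q(\pi)=\ip{v}{\bP_sv}.
\]
As $(x\log x)''=1/x$ and $\|u\|_\infty\le\|\pi\|_\infty$, Taylor's formula
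gives $R(\pi)\ge\|v\|_F^2/(2\|\pi\|_\infty)$. Thus
\begin{equation}\label{eq:QR}
0\le Q(\pi)\le2\|v\|_F^2\le4\|\pi\|_\infty R(\pi),
\end{equation}
and $\rho=\sup_{\pi\ne u}Q(\pi)/R(\pi)$ is finite. The coupling that sends
the $j$th pair of source nodes to target node $j$ has $Q=(n-1)/n^2$ and
$R=\log n$, so $\rho\ge2C_1/n^2$. Set
\[
\eps=\rho/2,\qquad \bP_t=T_{1/2-r},\qquad \hat\bP_t=T_{1/2+r}.
\]
Then $\hat\bP_t-\bP_t=2r(I_n-J_n/n)$, so $\Delta\le2r$ and
$\|E\|_{\op}/L=2r$.

We have $f(\pi)-f(u)\ge r\rho R(\pi)$, so $u$ is the unique oracle minimizer.
It satisfies \eqref{eq:hyp}, because
$\|u\|_\infty=1/(2n^2)\le\eps/(2C_1)$.

On the other hand, $(\frac12+r)\rho>\eps$, so by the definition of $\rho$ the
coupling $u$ does not minimize $g$. Every global minimizer therefore has
$\eps R(\hat\pi)<(\frac12+r)Q(\hat\pi)\le Q(\hat\pi)$. By \eqref{eq:QR},
$\|\hat\pi\|_\infty>\eps/4$. Hence
$\|\hat\pi-u\|_F\ge\eps/4-\eps/(2C_1)$.
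\end{proof}

\section{Additional Details}\label{app:sharp}

We justify Remark~\ref{rem:half} by showing that no linear bound holds at
$C_1=2$. Take $\bP_s=I_2\otimes J_2$, target matrix $\theta I_2$ and
$\eps=\frac14$, and call the objective $f_\theta$. A coupling has rows
$(1+x_i,1-x_i)/8$, where $x\in[-1,1]^4$ and $\sum_ix_i=0$. Then
\[
32\{f_\theta(\pi)-f_\theta(u)\}
=\sum_i\phi(x_i)-\theta\{(x_1+x_2)^2+(x_3+x_4)^2\}
\ge\sum_i\{\phi(x_i)-2\theta x_i^2\},
\]
with equality at $x=(y,y,-y,-y)$. So at a global minimizer each $x_i$
minimizes $\phi(y)-2\theta y^2$ over $[-1,1]$.

For $\theta=\frac12$ the unique minimizer is $u$, with $L=1$ and
$\|u\|_\infty=\frac18=\eps/(2L)$. For $\theta=\frac12+r$ the function
$\phi(y)-2\theta y^2=-2ry^2+y^4/6+\cdots$ is strictly convex in $y^2$, with
minimum at $y^2\sim6r$ as $r\downarrow0$. Thus $\|\hat\pi-u\|_F$ has order
$\sqrt r$, while $\Delta=r$ and $\|E\|_{\op}/L=2r$. Without the factor
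$\frac12$ in \eqref{eq:egw}, the same example has penalty $\frac12$ and
satisfies \eqref{eq:hyp} with $C_1=4$.

\end{document}
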